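# On the Worst-Case Price of Monotonicity in Multivariate Partial Frontier Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be an isotonic partial frontier function on a rectangle of $\mathbb R^d$, such as the expected maximum of $m$ outputs of firms with inputs $X\le x$. Its empirical estimator is not monotone. For a fixed smooth $M$ with positive partial derivatives, this defect is known to be repairable at no first-order cost. We ask whether some isotonic estimator is as accurate as the empirical one at every point and for every distribution. We consider outputs in $[0,1]$ that increase stochastically with $x$, and arbitrary, possibly discrete, input laws with $\mathbb P(X\le x)\ge e^{-L}$, where $L\to\infty$ and $L\le\gamma\log n$ for some $\gamma<1$. With one input, the lower monotone envelope has this property asymptotically. With two or more inputs, no isotonic estimator has it. The worst-case standardized pointwise mean squared error must grow by a factor of order $\log L$, and the best possible factor is $(2+o(1))\log L$ when $d=2$. For the squared length of confidence intervals centered at an isotonic estimator, the order is $\log\log L$ when $d=2$, again with the exact constant, and $\log L$ when $d\ge4$. A penalized mixture of lower and upper envelopes attains these bounds.

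*AMS subject classification:* 62G05; 62C20; 91B38

*Key words:* isotonic, monotone envelope, pointwise minimax risk, iterated logarithm, frontier modeling.

## 1 Introduction

Let $(X,Y)$ describe a firm that turns inputs $X\in\mathbb R^d_+$ into an output $Y$. Write $F_X(x)=\mathbb P(X\le x)$ and $F(y|x)=\mathbb P(Y\le y\,|\,X\le x)$, with inequalities between vectors read componentwise. A partial frontier function $M(x)$ is a summary of $F(\cdot|x)$. The main examples are the order-$m$ frontier of Cazals, Florens and Simar (2002) and the quantile frontier of Aragon, Daouia and Thomas-Agnan (2005). Under the usual economic hypothesis that $F(y|x)$ is nonincreasing in $x$, both are isotonic. Their empirical versions $\hat M_n$, based on a sample of size $n$, are not.

A simple remedy is to use a convex combination $\hat M_n^\#$ of the envelopes

$$\hat M_n^u(x)=\sup_{x'\le x}\hat M_n(x'),\qquad \hat M_n^\ell(x)=\inf_{x'\ge x}\hat M_n(x'),\tag{1}$$

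where $x'$ ranges over a rectangle $\mathbb D$ (see Mukerjee and Stern 1994; Daouia and Simar 2005). Daouia and Park (2013) proved that $\sqrt n\,\sup_{\mathbb D}|\hat M_n^\#-\hat M_n|\to0$ in probability, so that monotonicity comes, in their words, "free of charge". Their result is for a fixed distribution under which $M$ is smooth and has positive partial derivatives. Westling, van der Laan and Carone (2020) obtained such an equivalence for isotonic regression under a weaker equicontinuity condition, again assuming strict monotonicity.

The accuracy of $\hat M_n$ itself needs no such assumptions. For bounded outputs, the empirical order-$m$ frontier has mean squared error $O(1/(nF_X(x)))$ at each $x$, whatever the distribution. We ask whether an isotonic estimator, of any kind, can offer the same guarantee.

Existing results do not settle this. The inequalities of Chernozhukov, Fernández-Val and Galichon (2009) and Chen *et al.* (2021) allow flat pieces, but they concern $L^p$ norms over the whole domain. They permit error to be moved from a poorly estimated point to a well estimated one. Dette, Kroll and Volgushev (2026) derive limit laws for rearrangements when the target is flat, and Freyberger and Kappenberg (2026) compare metrics for projecting onto finitely many inequalities. Pointwise comparisons are classical for independent normal means. Isotonic regression improves every coordinate under a total order (Lee 1981; Kelly 1989) and can fail to do so under a tree order (Lee 1988), for which Hwang and Peddada (1994) proposed other estimators. These results concern particular procedures. We know of no published lower bound on the cost of requiring a frontier estimator to be isotonic.

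In this paper we measure the mean squared error at $x$ in units of the worst-case variance of $\hat M_n(x)$. We maximize it over $x$ and over all distributions that have outputs in $[0,1]$, obey the economic hypothesis and satisfy $F_X\ge\varepsilon$ on $\mathbb D$. Let $R_n^*$ be the least value achievable by an isotonic estimator. We show that, for two inputs,

$$R_n^*=(2+o(1))\log\log(1/\varepsilon)\tag{2}$$

as $\varepsilon\to0$ with $\varepsilon\ge n^{-\gamma}$, $\gamma<1$, and that the order is the same for every $d\ge2$. For confidence intervals the price is smaller by one more logarithm when $d=2$, but not when $d\ge4$ (Theorem 1). The bounds are attained by taking a lower envelope in one input and a penalized upper envelope in the others (Theorem 2). The convex combinations of (1) turn out to differ greatly. The lower envelope is asymptotically never worse than $\hat M_n$ when $d=1$ and pays $\log(1/\varepsilon)$ when $d\ge2$. Every other fixed combination pays at least a multiple of $1/\varepsilon$ (Theorem 3).

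Section 2 states these results and the lemmas behind them. Section 3 applies them to the conditional distribution function and the two frontier functions. Section 4 lists what remains open, and the proofs are in the Appendix.

## 2 General results

Let $\mathbb D=\prod_{j=1}^d[a_j,b_j]\subset\mathbb R_+^d$ with $a_j<b_j$. Write $a$ and $b$ for its lowest and highest corners and $\|\cdot\|_{\mathbb D}$ for the sup-norm. Let $\mathcal P_\varepsilon$ be the class of laws of $(X,Y)$ such that

*(C1) $Y\in[0,1]$, and $F(y|x')\le F(y|x)$ for all $y$ and all $x\le x'$ in $\mathbb D$;*

*(C2) $\inf_{x\in\mathbb D}F_X(x)\ge\varepsilon$.*

From i.i.d. observations $(X_i,Y_i)$, $i\le n$, form $N(x)=\#\{i:X_i\le x\}$ and the empirical distribution function $\hat F_n(\cdot|x)$ of the corresponding outputs. We consider

$$M(x)=\int_0^1G(1-F(y|x))\,dy,\qquad \hat M_n(x)=\int_0^1G(1-\hat F_n(y|x))\,dy,$$

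with $\hat M_n(x)=0$ if $N(x)=0$. The order-$m$ frontier is the case $G(p)=1-(1-p)^m$. Unless stated otherwise, we assume that

*(C3) $G$ is strictly increasing and twice continuously differentiable on $[0,1]$, with $G(0)=0$ and $G(1)=1$;*

*(C4) $\varepsilon=\varepsilon_n\to0$, and $\varepsilon_n\ge n^{-\gamma}$ for some $\gamma\in(0,1)$.*

Put $L=\log(1/\varepsilon)$ and $\sigma^2=\max_pG'(p)^2p(1-p)$, and let $p_0\in(0,1)$ attain this maximum. The standardized error of an estimator $T$ is

$$E_T(x)=\sqrt{nF_X(x)}\,|T(x)-M(x)|/\sigma .$$

For a fixed $\beta\in(0,1/2)$, define

$$R_n(T)=\sup_{P,x}\mathbb E\,E_T(x)^2,\qquad Q_n(T)=\inf\Big\{q:\ \sup_{P,x}\mathbb P\big(E_T(x)^2>q\big)\le\beta\Big\},$$

where $P$ ranges over $\mathcal P_\varepsilon$ and $x$ over $\mathbb D$. Thus $Q_n(T)$ is the least $q$ for which the intervals $T(x)\pm\sigma\{q/(nF_X(x))\}^{1/2}$ always have pointwise coverage at least $1-\beta$. For the empirical estimator,

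$$R_n(\hat M_n)\to1,\qquad Q_n(\hat M_n)\to z_{\beta/2}^2,\tag{3}$$

where $z_{\beta/2}$ is the upper $\beta/2$ normal quantile. Let $R_n^*$ and $Q_n^*$ be the infima of $R_n(T)$ and $Q_n(T)$ over all estimators $T$, possibly randomized, that are isotonic on $\mathbb D$ for every sample.

**Theorem 1.** *Assume (C3) and (C4).*

*(i) If $d=2$, then $R_n^*\sim2\log L$ and $Q_n^*\sim2\log\log L$.*

*(ii) If $d\ge3$, then*
$$(2-o(1))\log L\le R_n^*\le(2d-2+o(1))\log L,$$
$$(2-o(1))\log\log L\le Q_n^*\le(2d-4+o(1))\log L .$$

*(iii) If $d\ge4$, then $Q_n^*\ge(1/12-o(1))\log L$.*

*Each lower bound already holds for binary outputs and a suitable known discrete input law, which depends on $\varepsilon$.*

By (3), these factors do not reflect any difficulty in estimating $M(x)$. They come only from requiring the estimates at different points to be ordered.

For the upper bounds, let

$$\mathbb B_n(v)=\{u\in\mathbb D:\ u\le v,\ u_1=v_1,\ N(u)\ge N(v)/L\},$$

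and for $t>0$ define the *mixed envelope*

$$\tilde M_n(x)=\inf_{v\in\mathbb D,\,v\ge x}\ \sup_{u\in\mathbb B_n(v)}\Big(\hat M_n(u)-\frac{t\sigma}{\sqrt{N(u)}}\Big)_+ ,\tag{4}$$

where the bracket is zero if $N(u)=0$. The outer infimum makes $\tilde M_n$ isotonic. Without the penalty and the restriction on $N(u)$, it would be the upper envelope in $x_2,\dots,x_d$ followed by the lower envelope in $x_1$. It requires no knowledge of $F_X$ beyond the bound $\varepsilon$.

**Theorem 2.** *Assume (C3) and (C4), let $d\ge2$, and fix $\kappa>1$.*

*(i) If $t^2=2\kappa(d-1)\log L$, then $R_n(\tilde M_n)\le(1+o(1))t^2$.*

*(ii) If $t^2=2\kappa\log(L^{d-2}\log L)$, then $Q_n(\tilde M_n)\le(1+o(1))t^2$.*

The next result places the projection-type estimators on the same scale.

**Theorem 3.** *Assume (C3) and (C4).*

*(i) If $d=1$, then for every $z>0$,*
$$\limsup_{n\to\infty}\ \sup_{P,x}\big\{\mathbb P(E_{\hat M_n^\ell}(x)>z)-\mathbb P(E_{\hat M_n}(x)>z)\big\}\le0,$$
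$$\limsup_{n\to\infty}\ \sup_{P,x}\big\{\mathbb E\,E_{\hat M_n^\ell}(x)^2-\mathbb E\,E_{\hat M_n}(x)^2\big\}\le0 .$$

*(ii) If $d\ge2$, then $R_n(\hat M_n^\ell)$ and $Q_n(\hat M_n^\ell)$ are of exact order $L$.*

*(iii) If $d\ge1$ and $\hat M_n^\#=\lambda\hat M_n^u+(1-\lambda)\hat M_n^\ell$ with a fixed $\lambda\in(0,1]$, then $\varepsilon R_n(\hat M_n^\#)$ and $\varepsilon Q_n(\hat M_n^\#)$ have positive lower limits.*

Part (i) compares the two estimators distribution by distribution, and it covers a fixed $\varepsilon$ as well.

The main point in the proof of Theorem 2 is that any $x\le v$ are linked through the corner $(v_1,x_2,\dots,x_d)$, and that for a given $x$ all these corners lie on one line. Put $\mathbb Z_n(u)=\sqrt{N(u)}\,(\hat M_n(u)-M(u))/\sigma$ and

$$V_0=\sup_{u\in\mathbb B_n(x)}\mathbb Z_n(u),\qquad V_1=\sup_{\substack{u=(u_1,x_2,\dots,x_d)\\ x_1\le u_1\le b_1}}\sqrt{\frac{N(x)}{N(u)}}\,|\mathbb Z_n(u)|,\qquad V_2=\frac{\|\mathbb Z_n\|_{\mathbb D}}{\sqrt L}.$$

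**Lemma 1.** *If $M$ is isotonic, $L\ge1$ and $N(a)>0$, then*
$$-t-\max(V_1,V_2)\ \le\ \sqrt{N(x)}\,\big(\tilde M_n(x)-M(x)\big)/\sigma\ \le\ \sqrt L\,(V_0-t)_+ .$$

**Lemma 2.** *Assume (C3) and (C4). There are events $\Omega_n$ such that the following hold uniformly in $P\in\mathcal P_\varepsilon$ and $x\in\mathbb D$. First, $\mathbb P(\Omega_n^c)=o(n^{-2})$, and $\|N/(nF_X)-1\|_{\mathbb D}\to0$ on $\Omega_n$. Second, each moment of $V_1\mathbf 1_{\Omega_n}$ and $V_2\mathbf 1_{\Omega_n}$ is bounded. Third, if $d\ge2$ and $\delta\in(0,1)$, then for large $n$ and all $z>0$,*
$$\mathbb P(\Omega_n,\ V_0>z)\le C_\delta\,L^{d-2}(\log L)\,e^{-(1-\delta)z^2/2}.$$

Subtracting a multiple of the standard error before taking a supremum is familiar from confidence bounds (see, *e.g.*, Dümbgen 2003; Chernozhukov, Lee and Rosen 2013). The min–max form of (4) resembles the block estimators studied by Deng and Zhang (2020), and the corners play the role of the two-hop labels of Cohen *et al.* (2003).

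The idea of the lower bounds is as follows. With two inputs, a point where $M$ is poorly estimated can lie below very many incomparable points where it is well estimated. At one of these, $M$ may be as low as at the first point, and the data cannot reveal this. An overestimate at the first point is then passed on to a point where it is very costly, so the estimator must be biased downwards.

To make this rigorous we must keep $M$ isotonic on all of $\mathbb D$. Take a finite family $\mathcal S$ of points of $\mathbb D$, called *sites*, which includes $a$. Give each site a weight $w_s\ge1$ and put $W=\sum_sw_s$. Take also a finite set of points of $\mathbb D$ called *tops*. Two sites *conflict* if no top lies above both. A point $u\in\mathbb D$ is *inner* if $\mathcal S_u=\{s\in\mathcal S:s\le u\}$ contains no conflicting pair. For a function $f$ on $\mathcal S$, let $\bar f(u)$ be its $w$-weighted average over $\mathcal S_u$.

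**Lemma 3.** *There is an input law consisting of an atom of mass $\omega w_s$ at each site, with $\omega\ge W^{-4}$, and of finitely many filler atoms, none below an inner point, that has the following property. Let $Y$ be Bernoulli with mean $p_0+f(s)$ at site $s$, and let $Y=1$ at the fillers. If $0\le f\le(1-p_0)W^{-3}$ and $\bar f$ is isotonic on the inner points, then (C1) holds.*

We apply Lemma 3 to a tree, and for $d\ge4$ to a digit-reversal configuration of the kind used by Chazelle (1990) in range searching. The testing arguments draw on the constrained risk inequality of Brown and Low (1996), the iterated logarithm bound of Farrell (1964), and the second moment method for hidden paths (see Arias-Castro *et al.* 2008).

Theorem 3(i) rests on a consequence of the reflection principle.

**Lemma 4.** *Let $B$ be a standard Brownian motion. Let $\tau_0,\dots,\tau_J\in[0,1]$ and $g_0,\dots,g_J\ge0$, with $\tau_0=1$ and $g_0=0$. Then $|\min_j\{B(\tau_j)+g_j\}|$ is stochastically no larger than $|B(1)|$.*

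## 3 Main applications

### 3.1 Estimation of conditional distribution functions

Fix $y\in[0,1)$. As $P$ ranges over $\mathcal P_\varepsilon$, the law of $(X,\mathbf 1(Y>y))$ ranges over the members of $\mathcal P_\varepsilon$ with binary output. Taking $G(p)=p$ gives $M=1-F(y|\cdot)$ and $\sigma=1/2$. All our lower bounds use binary outputs, so Theorems 1–3 hold for this function.

The sets $\mathbb B_n(v)$ and the penalty in (4) depend on the inputs only. Hence, for any $G$, the mixed envelope $\tilde M_{n,y}$ computed from the indicators $\mathbf 1(Y_i>y)$ is nonincreasing in $y$. In particular, for $G(p)=p$, the estimator $1-\tilde M_{n,y}(x)$ of $F(y|x)$ is monotone in both arguments.

### 3.2 Estimation of partial frontier functions

The order-$m$ frontier $\varphi_m(x)=\int_0^1(1-F^m(y|x))\,dy$ and its empirical version $\hat\varphi_{m,n}$ correspond to

$$G(p)=1-(1-p)^m,\qquad p_0=\frac1{2m},\qquad\sigma^2=\frac m2\Big(1-\frac1{2m}\Big)^{2m-1}.$$

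For two inputs and $\varepsilon=n^{-\gamma}$, Theorem 1 reads $R_n^*\sim2\log\log n$ and $Q_n^*\sim2\log\log\log n$. A price is also due when $\varepsilon$ is held fixed.

**Corollary 1.** *Let $m\ge1$ and $d\ge2$. For every $A<\infty$ there is a fixed $\varepsilon>0$ such that, for all large $n$, every isotonic estimator $T$ satisfies*
$$\mathbb E\{T(x)-\varphi_m(x)\}^2>A\ \mathbb E\{\hat\varphi_{m,n}(x)-\varphi_m(x)\}^2$$
*for some $P\in\mathcal P_\varepsilon$ and some $x\in\mathbb D$.*

Now fix $\alpha\in(0,1)$ and consider the quantile frontier $\psi_\alpha(x)=\inf\{y:F(y|x)\ge\alpha\}$. Here we restrict $\mathcal P_\varepsilon$ to laws for which $F(\cdot|x)$ is continuous for all $x\in\mathbb D$. To avoid conditions on densities, we measure the error on the probability scale:

$$E_T^\alpha(x)=\sqrt{\frac{nF_X(x)}{\alpha(1-\alpha)}}\ \big|F(T(x)|x)-\alpha\big| .$$

Define $Q_n^\alpha(T)$ as $Q_n(T)$, with $E_T^\alpha$ in place of $E_T$. For the empirical quantile frontier, $F(T(x)|x)$ is a uniform order statistic given $N(x)$, so $Q_n^\alpha\to z_{\beta/2}^2$.

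Choose $G$ with $G'(p)$ proportional to $e^{\mu p}$, where $2\mu=1/\alpha-1/(1-\alpha)$. The logarithm of $G'(p)^2p(1-p)$ is then concave and stationary at $1-\alpha$, so $p_0=1-\alpha$. With this $G$, define the isotonic estimator

$$\tilde\psi_{\alpha,n}(x)=\inf\{y\ge0:\ \tilde M_{n,y}(x)\le G(1-\alpha)\}.$$

**Theorem 4.** *Assume (C4). All statements of Theorem 1 about the size of $Q_n^*$ hold for the infimum of $Q_n^\alpha(T)$ over isotonic estimators. For $d\ge2$ and $t$ as in Theorem 2(ii), $Q_n^\alpha(\tilde\psi_{\alpha,n})\le(1+o(1))t^2$.*

## 4 Concluding remarks

With one input, Theorem 3 gives a reason to prefer the lower envelope to the customary average of the two envelopes. With several inputs, the unbounded price is due to dependence among them. Indeed, suppose the inputs are independent with distribution functions $F_j$. The points $v\ge x$ with $2^{i_j}\le F_j(v_j)/F_j(x_j)<2^{i_j+1}$ for all $j$ then form a bounded number of cells, in the sense of the Appendix. Summing (A.4) over $(i_1,\dots,i_d)$ shows that the standardized risk of $\hat M_n^\ell$ stays bounded over such laws.

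The results are asymptotic and concern the worst case, and the factors in Theorem 1 grow very slowly. The mixed envelope is deliberately biased downwards, and we make no claim for it in moderate samples. Three questions remain open: the order of $Q_n^*$ for $d=3$, the exact constants for $d\ge3$, and the price when the inputs are required to have a smooth density.

## Appendix: proofs

Constants $C,c>0$ may depend on $d$, $G$, $\gamma$ and $\beta$, and on any subscript shown, but not on $n$, $P$ or $x$. Throughout, $n$ is large. Probabilities involving suprema are outer probabilities where necessary. We write $A_u=\{x:x\le u\}$ and $\bar F(y|u)=1-F(y|u)$.

**Proof of Lemma 1.** Take $v=x$ in (4). For $u\in\mathbb B_n(x)$ we have $M(u)\le M(x)$ and $N(u)\ge N(x)/L$, so

$$\hat M_n(u)-\frac{t\sigma}{\sqrt{N(u)}}\le M(x)+\sigma\sqrt{\frac L{N(x)}}\,(V_0-t)_+ .$$

The right side is nonnegative, which gives the upper bound.

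For the lower bound, fix $v\ge x$ and let $u=(v_1,x_2,\dots,x_d)$, so that $x\le u\le v$. If $N(u)\ge N(v)/L$, then $u\in\mathbb B_n(v)$, and the supremum in (4) is at least $M(x)-\sigma(V_1+t)/\sqrt{N(x)}$. Otherwise $N(v)>LN(x)$. Since $v\in\mathbb B_n(v)$, the supremum is then at least $M(x)-\sigma(V_2+t)/\sqrt{N(x)}$. □

**Proof of Lemma 2.** *Step 1: a local inequality.* Let $\nu_n$ be the counting measure of the sample minus $nP$. For a Borel set $H\subset\mathbb R^d$, put

$$\Delta(H)=\sup_{u\in\mathbb R^d,\,y\in\mathbb R}\big|\nu_n\big((H\cap A_u)\times(y,\infty)\big)\big| .$$

If $\mathbb P(X\in H)\le q$, then

$$\mathbb P\big(\Delta(H)>z\sqrt{nq}\big)\le Ce^{-cz^2}\qquad\text{for }0<z\le\sqrt{nq}.\tag{A.1}$$

Indeed, by Bernstein's inequality, the number $k$ of inputs in $H$ is within $z\sqrt{nq}/2$ of its mean, and so is at most $2nq$, except with probability $2e^{-cz^2}$. Given $k$, these observations are i.i.d. Now apply the inequality of Kiefer and Wolfowitz (1958): the empirical distribution function of $k$ i.i.d. vectors deviates somewhere from the true one by more than $z/\sqrt k$ with probability at most $Ce^{-cz^2}$, where the constants depend only on the dimension.

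*Step 2: cells.* For $0<\eta\le1$, call $\mathbb C\subset\mathbb D$ an *$\eta$-cell* if some Borel set $H$ with $\mathbb P(X\in H)\le\eta\inf_{\mathbb C}F_X$ contains $A_u\triangle A_{u'}$ for all $u,u'\in\mathbb C$. We need three counts.

(a) $\mathbb D$ is a union of at most $C_\eta\varepsilon^{-d}$ cells. To see this, cut the $j$th axis at quantiles into at most $C_\eta/\varepsilon$ intervals $[r,r')$ with $\mathbb P(r<X_j<r')\le\eta\varepsilon/d$, and take products.

(b) On a line parallel to an axis, the points with $q\le F_X<2q$ form at most $1+1/\eta$ cells. The sets $A_u$ are nested, so it suffices to group the points by $\lfloor F_X(u)/(\eta q)\rfloor$.

(c) For $d\ge2$, the set $\{u\in\mathbb D:u\le x,\ u_1=x_1,\ F_X(u)\ge F_X(x)/(2L)\}$ is a union of at most $C_\eta L^{d-2}\log L$ cells. Split it into $O(\log L)$ shells $q\le F_X<2q$ with $q\ge F_X(x)/(2L)$, and put $\eta'=\eta/(2d)$. For $2\le j\le d-1$, cut the $j$th axis into at most $C_\eta L$ intervals $[r,r')$ with $\mathbb P(X\le x,\ r<X_j<r')\le\eta'q$. Group the points of a shell by these intervals and by $\lfloor F_X(u)/(\eta'q)\rfloor$. For one group, let $H_0\subset A_x$ be the union of its $d-2$ slabs. The sets $A_u\setminus H_0$ depend on $u_d$ only, so they are nested, and their probabilities differ by at most $(d-1)\eta'q$. The group is therefore a cell.

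*Step 3: linearization.* Let $\Omega_n$ be the event that $\Delta(A_u)\le\sqrt{nF_X(u)}\log n$ for all $u\in\mathbb D$. In a $1$-cell $\mathbb C$, all the $A_u$ lie in one set $H'$ of probability at most $2\inf_{\mathbb C}F_X$, and $\Delta(A_u)\le\Delta(H')$. By (a), (A.1) and (C4),

$$\mathbb P(\Omega_n^c)\le C\varepsilon^{-d}e^{-c\log^2n}=o(n^{-2}).$$

On $\Omega_n$ we have $\|N/(nF_X)-1\|_{\mathbb D}\le\log n/\sqrt{n\varepsilon}\to0$. Next, $F(y|u)-\hat F_n(y|u)=\xi(u,y)/N(u)$, where

$$\xi(u,y)=\nu_n(A_u\times(y,\infty))-\bar F(y|u)\,\nu_n(A_u\times\mathbb R).$$

Define

$$Z(u)=\frac1{\sigma\sqrt{nF_X(u)}}\int_0^1G'(\bar F(y|u))\,\xi(u,y)\,dy .$$

Since $|\xi(u,y)|\le2\Delta(A_u)$, Taylor's formula gives, on $\Omega_n$,

$$\|Z\|_{\mathbb D}\le C\log n,\qquad\|\mathbb Z_n-Z\|_{\mathbb D}\le C\log^2n/\sqrt{n\varepsilon}\to0.\tag{A.2}$$

The variable $Z(u)$ is a sum of $n$ i.i.d. centered terms bounded by $C/\sqrt{n\varepsilon}$. By Minkowski's inequality,

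$$\operatorname{Var}Z(u)\le\sigma^{-2}\Big(\int_0^1G'(\bar F(y|u))\sqrt{\bar F(y|u)F(y|u)}\,dy\Big)^2\le1 .$$

*Step 4: one cell.* Let $u$ and $u_0$ lie in an $\eta$-cell $\mathbb C$ with set $H$. Then $|F_X(u)/F_X(u_0)-1|\le\eta$ and $|\bar F(y|u)-\bar F(y|u_0)|\le2\eta$. Hence $|\xi(u,y)-\xi(u_0,y)|\le4\Delta(H)+2\eta\Delta(A_{u_0})$, and

$$|Z(u)-Z(u_0)|\le C\{\Delta(H)+\eta\Delta(A_{u_0})\}/\sqrt{nF_X(u_0)} .$$

For fixed $\eta$, (A.1) yields

$$\mathbb P\Big(\sup_{u\in\mathbb C}|Z(u)-Z(u_0)|>z\Big)\le Ce^{-cz^2/\eta},\qquad0<z\le\log^2n.\tag{A.3}$$

In the same range, Bernstein's inequality gives $\mathbb P(|Z(u_0)|>z)\le2e^{-(1-o(1))z^2/2}$. Split $z$ as $(1-\delta/4)z+\delta z/4$, take $\eta=\eta(\delta)$ small, and use (A.2). We obtain

$$\mathbb P\Big(\Omega_n,\ \sup_{u\in\mathbb C}|\mathbb Z_n(u)|>z\Big)\le C_\delta e^{-(1-\delta)z^2/2}.\tag{A.4}$$

This holds for all $z>0$, because the event is empty when $z>\log^2n$.

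*Step 5: conclusion.* On $\Omega_n$, the set $\mathbb B_n(x)$ is contained in the set of (c). With (A.4) this proves the bound for $V_0$. Now take $\delta=1/2$. By (a), $\mathbb P(\Omega_n,V_2>z)\le Ce^{dL-Lz^2/4}$. By (b), the part of the supremum $V_1$ over $F_X(u)\ge2^IF_X(x)$ exceeds $z$ on $\Omega_n$ with probability at most

$$C\sum_{i\ge I}\exp(-2^iz^2/8),\qquad I=0,1,\dots\tag{A.5}$$

The moment bounds follow. □

**Proof of Theorem 2.** Both $\tilde M_n$ and $M$ take values in $[0,1]$, so $\Omega_n^c$ contributes $o(1)$ to the risk. By Lemmas 1 and 2,

$$R_n(\tilde M_n)\le(1+o(1))\big\{(t+C)^2+C_\delta L^{d-1}(\log L)\,e^{-(1-\delta)t^2/2}\big\}.$$

Choose $\delta$ with $(1-\delta)\kappa>1$. In case (i) the second term tends to zero. In case (ii), $\mathbb P(\Omega_n,V_0>t)\to0$, and $\mathbb P(\Omega_n,\max(V_1,V_2)>C)\le\beta/2$ for a large $C$. Thus $E_{\tilde M_n}(x)\le(1+o(1))(t+C)$ with probability at least $1-\beta$. □

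**Proof of Lemma 3.** For every conflicting pair $\{s_1,s_2\}$ and all sites $s_3$ and $s$, put a filler of mass $\omega w_s$ at the componentwise maximum $s_1\vee s_2\vee s_3\vee s$. Choose $\omega$ to make the total mass one. Such a filler lies below $u$ exactly when all four sites do, so none lies below an inner point.

Let $h(u)$ be $|\mathcal S_u|$ times the number of conflicting pairs in $\mathcal S_u$. Then $1+h(u)\le W^3$ and $F_X(u)=\omega(1+h(u))\sum_{s\le u}w_s$, whence $\omega\ge W^{-4}$. The function $p(u)=\mathbb P(Y=1|X\le u)$ satisfies

$$1-p(u)=\frac{1-p_0-\bar f(u)}{1+h(u)} .$$

We must show that $p(u)\le p(u')$ when $u\le u'$. This is clear if $\mathcal S_u=\mathcal S_{u'}$. If $u'$ is inner, so is $u$, and the hypothesis on $\bar f$ applies. In the remaining case $h(u')\ge h(u)+1$, so

$$(1+h(u))(1-p(u'))\le(1-p_0)(1-W^{-3})\le1-p_0-\bar f(u).\qquad\square$$

**Proof of Theorem 1.** The upper bounds follow from Theorem 2 by letting $\kappa\downarrow1$. For the lower bounds, fix $\delta\in(0,1/4)$. We use Lemma 3 in three cases.

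| Case | Configuration | $J$ | $K$ | $t^2$ |
|---|---|---|---|---|
| I | tree | $1$ | $L/\log^2L$ | $2(1-\delta)\log K$ |
| II | tree | $\lfloor\log L/(2\log\log L)\rfloor$ | $\log L$ | $2(1-\delta)\log J$ |
| III | grid | $\lfloor L^{1/12}\rfloor$ | $J/2$ | $2(1-\delta)\log J$ |

In each case put

$$k=\lfloor e^{L/(20J)}\rfloor,\qquad\theta=t\sqrt{p_0(1-p_0)/(n\omega)},\qquad\theta_s=\theta/\sqrt{w_s}.$$

Each top $v$ will have $J$ *marked* sites below it. We define a function $f_v$ for each top and a function $f^s$ for each marked site.

*Step 1: the tree ($d\ge2$).* The sites are the vertices of the $k$-ary tree of depth $J$, with weight $K^j$ at depth $j$. Let the first coordinate of a vertex increase with its rank in the left-to-right preorder traversal. Let the other coordinates increase with its rank in the right-to-left preorder traversal. Put the root at $a$. Then $s\le s'$ exactly when $s$ is an ancestor of $s'$ or equals it.

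The tops are the leaves, and the marked sites of a leaf are its proper ancestors. For an inner point $u$, the set $\mathcal S_u$ is a path starting at the root. Let $f_v$ be $0$ on the path to $v$ and $\theta$ elsewhere. Let $f^s$ be $0$ at the proper ancestors of $s$, $\theta_s$ at $s$, and $\theta$ elsewhere. These functions are nondecreasing along branches, so their averages are isotonic on the inner points.

*Step 2: the grid ($d\ge4$).* For a word $v\in\{0,\dots,k-1\}^J$, let $v^+$ and $v^-$ be the base-$k$ integers obtained by reading it forwards and backwards. The tops are the points $(v^+,-v^+,v^-,-v^-)$. A *line* is a set of $k$ words that differ only in one position $j$. Place it at the componentwise minimum of their tops.

If a top lies above this point, then its first two coordinates force its word to agree with the line before position $j$. The last two force agreement after position $j$. So a line lies below exactly the tops of its own words, and distinct lines are incomparable. Move all these points into the interior of $\mathbb D$ by increasing affine maps of the coordinates, keeping any further coordinates constant.

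The sites are $a$, the lines, and the *joins* $s\vee s'$, one for each pair of distinct intersecting lines. All weights are $1$. The marked sites of $v$ are the $J$ lines through it. Let $f^*$ be $0$ at $a$, $\theta$ at the lines and $J^4\theta$ at the joins. Set $f^s=f^*$ for every line $s$. Let $f_v$ be $0$ on $\mathcal S_v$ and equal to $f^*$ elsewhere.

To check isotonicity, let $u\le u'$ be inner. The lines below $u'$ intersect pairwise, so they have distinct directions and pass through a common word $v'$. If $i$ of them lie below $u$, then $\mathcal S_u$ consists of $a$, these $i$ lines and their $\binom i2$ joins. If $v'=v$, then $\bar f_v$ vanishes at $u$ and $u'$. Otherwise none of these joins lies below $v$. In that case the averages of $f_v$ and of $f^*$ at $u$ lie in $[J^4\theta\pi_i,\ J^4\theta\pi_i+\theta]$, where

$$\pi_i=\tbinom i2\Big/\Big(1+i+\tbinom i2\Big).$$

For $f^*$ this holds whatever $v'$ is. The averages are $0$ when $i=0$. For $1\le i\le J$, the fractions $\pi_i$ increase strictly and have denominators at most $J^2$, so $\pi_{i+1}-\pi_i\ge J^{-4}$. Thus both averages are isotonic on the inner points.

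*Step 3: common properties.* In all cases $W\le2Le^{L/20}\le e^{L/12}$, so $F_X(a)\ge\omega\ge e^{-L/3}\ge\varepsilon$. Since $n\ge e^L$, we have $J^4\theta\le Lte^{-L/3}=o(W^{-3})$. By Lemma 3, the functions $f_v$ and $f^s$ define members of $\mathcal P_\varepsilon$. Denote the corresponding laws of the sample by $P_v$ and $P^s$.

For a marked site $s$ of $v$, let $P_{v,s}$ be the sample law obtained from $f_v$ by raising its value at $s$ from $0$ to $\theta_s$. This law need not belong to the model. Distinct atoms may share a location, so we reveal the atom from which each observation comes. This can only help the estimator.

Under $P_v$ we have $M(v)=G(p_0)$. Under $P^s$,

$$\sqrt{nF_X(s)}\,\{M(s)-G(p_0)\}/\sigma=(1+o(1))\,t\,\Big(w_s\Big/\sum_{s'\le s}w_{s'}\Big)^{1/2}=(\rho+o(1))\,t,$$

where $\rho=1$ for the tree and $\rho^2=1/2$ for the grid. Let $F_*$ be the largest value of $F_X$ at a marked site. Then $F_X(v)\ge KF_*$ for every top. With $y=G(p_0)+\delta\rho t\sigma/\sqrt{nF_*}$, any estimator $T$ satisfies

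$$\begin{aligned}T(s)\le y\ &\Longrightarrow\ E_T(s)>(1-2\delta)\rho t&&\text{under }P^s,\\ T(v)>y\ &\Longrightarrow\ E_T(v)>\delta\rho t\sqrt K&&\text{under }P_v .\end{aligned}\tag{A.6}$$

Next we claim that, uniformly over marked sites $s$,

$$\Big\|\operatorname*{ave}_{v\ge s}P_{v,s}-P^s\Big\|_{TV}\to0,\tag{A.7}$$

where the average is over the tops above $s$. The laws $P_{v,s}$ and $P^s$ differ only on a set of sites $\mathcal I_v$. In the tree, $\mathcal I_v$ is the path from a child of $s$ to $v$. In the grid, $\mathcal I_v=\mathcal S_v\setminus\{a,s\}$. For two independent uniform tops $v,v'\ge s$, these sets are disjoint with probability $1-1/k$.

When they are disjoint, the one-observation likelihood ratios $l_v,l_{v'}$ satisfy $(l_v-1)(l_{v'}-1)=0$. The product of the two sample likelihood ratios then has $P^s$-mean one. In any case, each sample likelihood ratio has second moment at most $e^{Ct^2\Gamma}$, where $\Gamma=K^J$ for the tree and $\Gamma=J^{10}$ for the grid. The chi-square divergence in (A.7) is therefore at most $k^{-1}e^{Ct^2\Gamma}$. In the three cases, $\Gamma$ is at most $L/\log^2L$, $\sqrt L$ and $L^{10/12}$ respectively. Hence $t^2\Gamma=o(L/J)=o(\log k)$, and (A.7) follows.

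Finally, let $\Lambda_{v,s}=dP_{v,s}/dP_v$ and $r=1+\delta$. A Taylor expansion gives

$$\mathbb E_v\Lambda_{v,s}^r=\Big\{1+\omega w_s\frac{r\delta\,\theta_s^2(1+O(\theta))}{2p_0(1-p_0)}\Big\}^n\le\exp\{(1+o(1))\,r\delta t^2/2\}.\tag{A.8}$$

*Step 4: mean squared error (case I).* The only marked site is $a$. Suppose that $T$ is isotonic and $R_n(T)\le(1-\delta)(1-2\delta)^2t^2$. By (A.6) and Markov's inequality, $P^a(T(a)>y)\ge\delta$. Since $T(v)\ge T(a)$, (A.7) provides a top $v$ with $P_{v,a}(T(v)>y)\ge\delta/2$. By Hölder's inequality and (A.8),

$$P_v(T(v)>y)\ge(\delta/2)^{r/\delta}\big(\mathbb E_v\Lambda_{v,a}^r\big)^{-1/\delta}\ge c_\delta K^{-1+\delta^2+o(1)} .$$

Now (A.6) gives $R_n(T)\ge c_\delta t^2K^{\delta^2+o(1)}$, a contradiction for large $n$. As $\log K\sim\log L$ and $\delta$ is arbitrary, $R_n^*\ge(2-o(1))\log L$.

*Step 5: coverage (cases II and III).* Fix a top $v$. Given the atoms of all observations, the $J$ ratios $\Lambda_{v,s}$ are independent under $P_v$ and have mean one. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\zeta_j|^r\le2\sum\mathbb E|\zeta_j|^r$ for independent centered $\zeta_j$ and $1\le r\le2$. Applying it conditionally and using (A.8), we get

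$$\mathbb E_v\Big|\frac1J\sum_s\Lambda_{v,s}-1\Big|^r\le4J^{-\delta}J^{\delta(1-\delta^2)+o(1)}\to0.\tag{A.9}$$

Suppose that $T$ is isotonic and $Q_n(T)<(1-2\delta)^2\rho^2t^2$. Since $K\to\infty$, (A.6) gives $P^s(T(s)\le y)\le\beta$ and $P_v(T(v)>y)\le\beta$. Average over all pairs formed by a top $v$ and one of its marked sites $s$. Using in turn (A.9), the inequality $T(s)\le T(v)$, and (A.7), we find

$$1-\beta-o(1)\le\operatorname*{ave}_{v,s}P_{v,s}(T(v)\le y)\le\operatorname*{ave}_{v,s}P_{v,s}(T(s)\le y)\le\beta+o(1).$$

This is impossible because $\beta<1/2$. Hence $Q_n^*\ge(2-o(1))\rho^2\log J$. In case II, $\rho=1$ and $\log J\sim\log\log L$. In case III, $\rho^2=1/2$ and $\log J\sim(\log L)/12$. □

**Proof of Lemma 4.** Let $U$ be the minimum and let $z>0$. Since $U\le B(1)$,

$$\mathbb P(|U|>z)-\mathbb P(|B(1)|>z)=\mathbb P(U<-z<B(1))-\mathbb P(U\le z<B(1)).$$

Let $\zeta$ be the first time $B$ hits $-z$. Put $B'=-B$ up to time $\zeta$, and $B'=B+2z$ afterwards. By the reflection principle, $B'$ is a standard Brownian motion. On the event $\{U<-z<B(1)\}$, some $j$ has $B(\tau_j)+g_j<-z$, and $g_j\ge0$ forces $\zeta<\tau_j$. Thus $B'(\tau_j)+g_j<z<B'(1)$. The first probability on the right is therefore at most the second. □

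**Proof of (3) and Theorem 3.** Take any sequences $P=P_n$ and $x=x_n$. Pass to a subsequence along which $\operatorname{Var}Z(x)\to\varsigma^2\le1$. By (A.2) and the Lindeberg theorem, $E_{\hat M_n}(x)$ converges in law to $\varsigma|B(1)|$. Its square is uniformly integrable by Lemma 2. We have $\varsigma=1$ when $Y$ is Bernoulli$(p_0)$ and independent of $X$, so (3) follows.

(i) Continue with these sequences. Put $r_n=\sqrt{nF_X(x)}/\sigma$, and for $v\ge x$ let

$$\mathbb W_n(v)=r_n(\hat M_n(v)-M(v)),\qquad g_n(v)=r_n(M(v)-M(x))\ge0,\qquad\tau_n(v)=\frac{F_X(x)}{F_X(v)} .$$

Then $U_n:=r_n(\hat M_n^\ell(x)-M(x))=\inf_{v\ge x}\{\mathbb W_n(v)+g_n(v)\}$. On $\Omega_n$ we have $|U_n|\le\sup|\mathbb W_n|\le2V_1$. Hence $U_n^2$ is uniformly integrable, and we may assume that $U_n$ converges in law to some $U$. It suffices to show that $|U|$ is stochastically no larger than $\varsigma|B(1)|$.

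Fix $\delta>0$. On $\Omega_n$, $\mathbb W_n=\sqrt{\tau_n}\,Z+o(1)$ uniformly. Use (A.5) on the set where $\tau_n\le2^{-I}$, with $I$ large. On the rest of $[x,b]$ use (b) and (A.3), with $\eta$ small. This splits $[x,b]$ into a bounded number of pieces such that, with probability at least $1-\delta$, the oscillation of $\mathbb W_n$ on every piece is at most $\delta$. In each piece choose a point $v_j$ at which $g_n$ is within $\delta$ of its infimum over the piece, and add $v_0=x$. Then

$$\mathbb P\Big(\big|U_n-\min_j\{\mathbb W_n(v_j)+g_n(v_j)\}\big|>2\delta\Big)\le\delta .$$

Along a further subsequence, the number of points is constant, $\tau_n(v_j)\to\tau_j$ and $g_n(v_j)\to g_j\in[0,\infty]$. Indices with $g_j=\infty$ may be dropped. For the others, $M(v_j)-M(x)\to0$. By (C1) and the strict monotonicity of $G$, this implies $\int_0^1|\bar F(y|v_j)-\bar F(y|x)|\,dy\to0$.

For $v\le v'$, the covariance of $\sqrt{\tau_n(v)}Z(v)$ and $\sqrt{\tau_n(v')}Z(v')$ equals

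$$\frac{\tau_n(v')}{\sigma^2}\iint G'(\bar F(y|v))\,G'(\bar F(y'|v'))\big\{\bar F(y|v)\wedge\bar F(y'|v)-\bar F(y|v)\bar F(y'|v)\big\}\,dy\,dy' .$$

At the retained points these covariances tend to $\varsigma^2\min(\tau_j,\tau_{j'})$. By the Lindeberg theorem, the finite minimum converges in law to $\min_j\{\varsigma B(\tau_j)+g_j\}$. Lemma 4, or triviality if $\varsigma=0$, now gives $\mathbb P(|U|>z)\le\delta+\mathbb P(\varsigma|B(1)|\ge z-2\delta)$ for $z>0$. Let $\delta\to0$.

(ii) We have $|\hat M_n^\ell(x)-M(x)|\le\sup_{v\ge x}|\hat M_n(v)-M(v)|$. Thus $E_{\hat M_n^\ell}(x)\le2\sqrt L\,V_2$ on $\Omega_n$, which proves the upper bounds.

For the lower bounds, let $Y$ be Bernoulli$(p_0)$ and independent of $X$. Let $X$ have mass $\varepsilon$ at $a$ and at each of $k=\lfloor1/\varepsilon\rfloor-1$ pairwise incomparable points, and put the remaining mass at $b$. With probability tending to one, each of the first $k+1$ points carries between $n\varepsilon/2$ and $2n\varepsilon$ observations.

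Given such inputs, the sums of $Y_i-p_0$ at the $k$ incomparable points are independent. Since $L\le\log n$, Stirling's formula shows that each is below $-c\sqrt{n\varepsilon L}$ with probability at least $k^{-1/2}$, for a small $c$. So at least one of them is, with probability tending to one. The sum at $a$ is $O_p(\sqrt{n\varepsilon})$. Hence $\mathbb P(E_{\hat M_n^\ell}(a)\ge c'\sqrt L)\to1$ for some $c'>0$.

(iii) Keep the same $Y$, and let $X=a$ with probability $\varepsilon$ and $X=b$ otherwise. Then $\hat M_n^\#(b)=\hat M_n(b)+\lambda(\hat M_n(a)-\hat M_n(b))_+$. Consequently $\sqrt\varepsilon\,E_{\hat M_n^\#}(b)$ converges in law to $\lambda B(1)_+$. Both claims follow, the second because $\beta<1/2$. □

**Proof of Corollary 1.** We claim that $\liminf_nR_n^*$, computed at fixed $\varepsilon$, tends to infinity as $\varepsilon\to0$. Otherwise there are $\varepsilon_j\to0$ and increasing $n_j\ge\varepsilon_j^{-2}$ along which $R_n^*$ is bounded. Taking $\varepsilon=n^{-1/2}$ at the other sample sizes gives a sequence satisfying (C4), contrary to Theorem 1. On the other hand, (3) implies $\limsup_nR_n(\hat\varphi_{m,n})\le1$ for every fixed $\varepsilon$. □

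**Proof of Theorem 4.** For the upper bound, fix $\delta>0$. By continuity there are $y_-<y_+$ with

$$F(y_\pm|x)=\alpha\pm(1+2\delta)\,t\sqrt{\alpha(1-\alpha)/(nF_X(x))} .$$

The targets of $\tilde M_{n,y_\pm}(x)$ are $G(p_0)\mp(1+2\delta+o(1))\,t\sigma/\sqrt{nF_X(x)}$. Apply Theorem 2(ii) with $\beta/2$ in place of $\beta$. With probability at least $1-\beta$, both standardized errors are at most $(1+\delta)t$. On this event $\tilde M_{n,y_+}(x)<G(p_0)<\tilde M_{n,y_-}(x)$, so $y_-\le\tilde\psi_{\alpha,n}(x)\le y_+$. Hence $Q_n^\alpha(\tilde\psi_{\alpha,n})\le(1+2\delta)^2t^2$.

For the lower bounds, start from a binary member of $\mathcal P_\varepsilon$, with $p(x)=\mathbb P(Y=1|X\le x)$. Replace $Y$ by $(Y+U)/2$, where $U$ is uniform on $[0,1]$ and independent of $(X,Y)$. The new conditional distribution function is $F_{p(x)}$, where

$$F_p(y)=2y(1-p)\ \text{ on }[0,1/2],\qquad F_p(y)=1-2(1-y)p\ \text{ on }[1/2,1].$$

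It is continuous and satisfies (C1). The $\alpha$-quantile $\Psi(p)$ of $F_p$ is an increasing homeomorphism from $[0,1]$ onto $[\alpha/2,(1+\alpha)/2]$, with $\Psi(p_0)=1/2$.

Let $T'$ be an isotonic estimator of $\psi_\alpha$. Clipping it to this interval does not increase its error, so assume this done. Put $\tilde p=\Psi^{-1}(T')$. Then $T=G(\tilde p)$ is a randomized isotonic estimator in the binary problem, and

$$F_p(T')-\alpha=F_p(T')-F_{\tilde p}(T')=2\min(T',1-T')\,(\tilde p-p).$$

The proof of Theorem 1 uses the error of $T$ only at points where $p(x)\to p_0$, uniformly. At such points, $E_{T'}^\alpha(x)\le\log n$ forces $\tilde p(x)\to p_0$ and $T'(x)\to1/2$. On that event, $E_T(x)=(1+o(1))E_{T'}^\alpha(x)$. Step 5 of that proof therefore gives the same lower bounds for $Q_n^\alpha(T')$. □
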